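# A Short Proof of the Memory Lower Bound for Top-K Items with Flexible Sliding Windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The max-frequency of an item is its largest relative frequency in a suffix of a data stream. Lam and Calders proved that, for $k\ge 2$, reporting the $k$ items of highest max-frequency exactly can require a record for every distinct item. In their model, an item that has been dropped from memory cannot be reported until it arrives again. We derive this theorem, with the same model and the same bound, from the inequality $i^2+t^2\ge 2it$. The proof uses one fixed stream and only the definition of max-frequency. A variation applies to arbitrary one-pass algorithms, including randomized ones with error at most $1/3$ per query: exact top-2 queries on streams of length at most $N$ over three items require $\Omega(\sqrt N)$ bits in the worst case.

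## Categories and Subject Descriptors

H.2.8 [Database Applications]: Data mining

## General Terms

Algorithms, Theory

## Keywords

Data streams, max-frequency, top-k queries, lower bounds

## 1. INTRODUCTION

This paper concerns the memory needed to track the most popular items of a stream. The question arises when a system follows search terms or network addresses and cannot afford an entry for each of them.

Popularity can be measured over the whole stream or with an emphasis on its recent part. For the first kind of measure, finding frequent items exactly is known to need space at least linear in the number of items [1, 6]. A measure of the second kind is the max-frequency of Calders, Dexters and Goethals [2, 3], which evaluates each item in the recent window most favorable to it. Their algorithm stores, for every item, the positions at which such a window may start, called *border points*.

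Lam and Calders [8] asked whether less memory suffices when only the top $k$ items are wanted. Their main theoretical result [8, Lemma 2], which motivates their approximate algorithms, is negative: with $m$ distinct items, $m-1$ records are not enough, even for $k=2$. The classical reductions [1, 6] do not give this exact threshold, since $m-1$ records can hold many more than $m$ bits. The proof in [8] is the only earlier one we know of.

That proof arranges the items in runs of different lengths, and then repeats the last item until a forgotten item moves into second place. We keep this plan, which is due to Lam and Calders. The work in their proof lies in showing that a suitable number of repetitions exists, which they do by solving a system of inequalities, one for each competitor. Our contributions are the following:

- We remove this system of inequalities. When the runs start at square distances from the end, all competitors lie under one common ceiling, and exactly one of them reaches it. This proves the full theorem in a few lines.
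- We show that the quadratic length of the stream cannot be avoided when each item must be able to enter the top two without arriving again.
- We obtain from the same inequality an $\Omega(\sqrt N)$-bit bound for top-2 queries on streams of length at most $N$ over three items. It needs no assumption on how the memory is organized and allows bounded-error randomization.

Section 2 gives the definitions. Section 3.1 contains the complete proof of the theorem. Sections 3.2 and 3.3 contain the two complements, on which that proof does not depend. Section 4 concludes.

## 2. BACKGROUND AND PRELIMINARIES

A stream is a sequence of items, written with the most recent item on the right. Table 1 lists our notation.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $ST$ | the stream $S$ followed by $T$ |
| $\lvert S\rvert$ | the length of $S$ |
| $x^j$ | a run of $j$ copies of $x$, empty if $j=0$ |
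| $count(x,S)$ | the number of copies of $x$ in $S$ |

**DEFINITION 1 (MAX-FREQUENCY [2, 3]).** *For an item $x$ and a finite nonempty stream $S$,*

$$MaxFreq(x,S)=\max_{W}\frac{count(x,W)}{|W|},$$

*where $W$ ranges over the nonempty suffixes of $S$.*

For example, in $aabab$ the item $a$ has max-frequency $3/5$. The item $b$, being the last to arrive, has max-frequency $1$.

An *exact top-$k$ answer* consists of $k$ items of the stream, or all of them if there are fewer, such that no omitted item has a higher max-frequency than a reported one. Ties may be broken arbitrarily.

We next spell out the memory model used in [8, Section 3.2].

**DEFINITION 2 (RECORD MODEL).** *The memory consists of records, such as border points, each belonging to one item. It is updated at each arrival, and queries are answered between updates. An item is* recorded *if it has a record, and* missing *otherwise. Two rules apply:*

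- *(R1) Only recorded items are reported.*
- *(R2) A missing item stays missing at least until it next arrives.*

The content of a record and the choice of which records to evict are unrestricted.

## 3. THEORETICAL RESULTS

We first prove the lower bound. We then explain why the hard stream is as long as it is, and finally turn to algorithms outside the record model.

### 3.1 The Space Needed by Exact Algorithms

The idea is to build a stream in which, while a single item $z$ keeps arriving, all other items take second place in turn.

**THEOREM 1 (LAM AND CALDERS [8]).** *Let $m\ge2$ and $k\ge2$. In the record model, no deterministic algorithm holding at most $m-1$ records answers top-$k$ queries exactly at all times on all streams with $m$ distinct items.*

**PROOF.** Name the items $z,a_1,\dots,a_{m-1}$, and let

$$S=B_{m-1}\cdots B_2B_1,\qquad B_i=a_i^{\,i}\,z^{\,i-1}.$$

The suffix $B_i\cdots B_1$ has length $1+3+\dots+(2i-1)=i^2$. Feed an exact algorithm $S$, followed by copies of $z$.

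A best suffix for $a_i$ starts at its first copy: starting earlier adds only other items, starting later in the run removes only copies of $a_i$, and starting after the run gives frequency $0$. Hence, for $1\le i,t\le m-1$,

$$MaxFreq\big(a_i,\;Sz^{t^2}\big)=\frac{i}{i^2+t^2}\le\frac1{2t},\quad\text{with equality if and only if } i=t,\tag{1}$$

because $i^2+t^2-2it=(i-t)^2$. Since $z$ has max-frequency $1$, both $z$ and $a_t$ must be reported after $Sz^{t^2}$. By (R1), both are recorded at that time.

Only $z$ arrives after $S$, so by (R2) every $a_t$ was already recorded after $Sz$. So was $z$, by the case $t=1$. At that moment the memory holds at least $m$ records. $\square$

Table 2 illustrates the proof for $m=4$, where $S=a_3a_3a_3zz\;a_2a_2z\;a_1$.

**Table 2: Max-frequencies for $m=4$, with second place in bold**

| Stream | $z$ | $a_1$ | $a_2$ | $a_3$ |
|---|---|---|---|---|
| $Sz$ | 1 | **1/2** | 2/5 | 3/10 |
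| $Sz^4$ | 1 | 1/5 | **2/8** | 3/13 |
| $Sz^9$ | 1 | 1/10 | 2/13 | **3/18** |

For comparison, the runs in [8] are adjacent, and after $l$ repetitions the max-frequencies are $i/(i(i+1)/2+l)$. A missing item $a_n$ is compared with every competitor $a_i$, and each comparison is rearranged to $(n-i)(l-ni/2)>0$. The newer competitors bound $l$ from below and the older ones bound it from above, and one checks that an integer lies strictly between the bounds. The equality case of (1) replaces all of these steps. Placing objects along a parabola so that a tangent singles out any chosen one is a familiar device in computational geometry [5]. Here the objects are the pairs (count, distance) $=(i,i^2)$.

### 3.2 The Length of a Hard Stream

One might hope to simplify further by using a stream with only a few copies of each item. The next lemma shows that such a stream cannot have the property used above. Call an item $x$ occurring in $S$ *live* if there is a continuation $T$, possibly empty and not containing $x$, such that $x$ belongs to an exact top-2 answer for $ST$. In Section 3.1, all $m$ items are live in $Sz$, which has length $(m-1)^2+1$.

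**LEMMA 1.** *A stream $S$ with $m$ live items has length at least $m^2/4$.*

**PROOF.** For each live item $x$, fix such a continuation $T_x$ and a best suffix for $x$ in $ST_x$. This suffix contains $c_x\ge1$ copies of $x$, all lying in $S$, so it starts at a position $p_x$ of $S$.

Suppose that $c_x=c_y$ and $p_x<p_y$. In $ST_x$, the suffix starting at $p_y$ is shorter than the one starting at $p_x$, and it contains at least $c_x$ copies of $y$. So $y$ has a strictly higher max-frequency than $x$ in $ST_x$.

A best suffix for $x$ begins with $x$, so the positions $p_x$ are distinct. If three live items shared a value of $c_x$, the one with the smallest $p_x$ would therefore be beaten by the other two, contrary to the choice of $T_x$. Thus the $j$-th smallest $c_x$ is at least $j/2$, and $|S|\ge\sum_x c_x\ge m^2/4$. $\square$

### 3.3 Unrestricted and Randomized Algorithms

We now drop the record model. A one-pass algorithm *uses $s$ bits* if it has at most $2^s$ memory states. It may read the current time and a random string, independent of the stream, for free.

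Inequality (1) shows that the second place reads back the items of the blocks one by one. This remains possible when the blocks reuse items, so a stream can store an arbitrary word. We combine this with the standard entropy argument for the indexing problem [7, 9].

Let $H$ denote Shannon entropy and $h$ the binary entropy function. We use Fano's inequality [4] in the following form: if a random bit $X$ can be guessed from $Y$ with error probability at most $\varepsilon\le1/2$, then $H(X\mid Y)\le h(\varepsilon)$.

**THEOREM 2.** *Let $N\ge2$ and $0\le\varepsilon<1/2$. Suppose that a one-pass algorithm uses $s$ bits and, after each fixed stream of length at most $N$ over $\{a,b,z\}$, gives an exact top-2 answer with probability at least $1-\varepsilon$. Then*

$$s\ge\big(1-h(\varepsilon)\big)\left\lfloor\sqrt{N/2}\right\rfloor .$$

**PROOF.** Put $r=\lfloor\sqrt{N/2}\rfloor$ and take a word $w\in\{a,b\}^r$. Let $p(i)$ be the largest $j<i$ with $w_j=w_i$, or $0$ if there is none. Let $B_i$ consist of $i-p(i)$ copies of $w_i$, followed by enough copies of $z$ to reach length $2i-1$. Set $S_w=B_r\cdots B_1$. The suffix $B_i\cdots B_1$ has length $i^2$, and by telescoping it contains exactly $i$ copies of $w_i$.

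Fix $1\le t\le r$. The stream $S_wz^{t^2}$ has length at most $2r^2\le N$. A best suffix for a letter $x$ of $w$ begins with $x$, and extending it to the left over copies of $x$ cannot lower its frequency. It can therefore be taken to start at the beginning of a block, which gives

$$MaxFreq\big(x,\;S_wz^{t^2}\big)=\max_{i:\,w_i=x}\frac{i}{i^2+t^2}.$$

By the inequality in (1), the only exact top-2 answer is $\{z,w_t\}$.

Now choose $w$ uniformly at random. Let $R$ be the algorithm's random string and $M$ its state after $S_w$, whose length $r^2$ does not depend on $w$. Given $(M,R)$, we can guess any $w_t$ with error probability at most $\varepsilon$ by continuing the run with $z^{t^2}$. The chain rule and Fano's inequality give

$$r=H(w\mid R)\le H(M\mid R)+\sum_{t=1}^rH(w_t\mid M,R)\le s+r\,h(\varepsilon).\qquad\square$$

Over a fixed set of $m\ge3$ items, $m-1$ border points, each stored as an item, a position and a count, occupy $O(\log N)$ bits. Theorem 2 shows that they do not suffice for top-2 queries on long streams, even for an algorithm that disregards (R1) and (R2). It also limits the randomized exact algorithms mentioned as an option in [8, Section 3].

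## 4. CONCLUSIONS AND FUTURE WORK

We have reduced the lower bound of Lam and Calders, in their model and with their threshold, to the fact that $i/(i^2+t^2)$ is largest exactly at $i=t$. The same fact shows that exact top-2 queries over three items need $\Omega(\sqrt N)$ bits in the worst case, even with bounded-error randomization. We do not claim that this second bound is tight. Finding the optimal number of bits as a function of $m$, $k$ and $N$ is a natural next step.

## 5. REFERENCES

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 58(1):137–147, 1999.

[2] T. Calders, N. Dexters, and B. Goethals. Mining frequent itemsets in a stream. In *ICDM*, pages 83–92, 2007.

[3] T. Calders, N. Dexters, and B. Goethals. Mining frequent items in a stream using flexible windows. *Intell. Data Anal.*, 12(3):293–304, 2008.

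[4] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[5] H. Edelsbrunner and R. Seidel. Voronoi diagrams and arrangements. *Discrete Comput. Geom.*, 1:25–44, 1986.

[6] R. M. Karp, S. Shenker, and C. H. Papadimitriou. A simple algorithm for finding frequent elements in streams and bags. *ACM Trans. Database Syst.*, 28(1):51–55, 2003.

[7] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 8(1):21–49, 1999.

[8] H. T. Lam and T. Calders. Mining top-k frequent items in a data stream with flexible sliding windows. In *KDD*, 2010. doi:10.1145/1835804.1835842.

[9] A. Nayak. Optimal lower bounds for quantum automata and random access codes. In *FOCS*, pages 369–376, 1999.
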